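# On the Worst-Case Strength of a Time-Dependent Model for the Unit Demand Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Godinho, Gouveia, Magnanti, Pesneau and Pires showed that, for the unit-demand vehicle routing problem with capacity $Q$, a time-dependent formulation gives a linear programming bound at least as large as that of the single-commodity flow formulation. We determine, asymptotically in $Q$, how much larger it can be. For nonnegative directed costs satisfying the triangle inequality, the worst-case ratio of the two bounds is $\rho+O(1/Q)$, where $\rho=1/(2\beta-1)\approx1.8654$ and $\beta\in(0,1)$ solves $2(1-\beta)e^\beta=1$. The lower bound comes from instances on which the time-dependent bound is exact. It persists when the flow model is strengthened with the generalized subtour elimination constraints and the single-arc inequalities of Godinho et al.

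We also answer their two open questions on inequalities for arc sets: without side conditions, these inequalities are not even valid. With the side conditions, they raise the flow bound by a factor of at most $(Q+2)/(Q-2)$ on every symmetric metric instance with $Q\ge6$.

**Keywords:** Vehicle Routing Problem, Time-dependent Formulations, Worst-case Analysis

## 1. Introduction

An instance of the unit-demand Capacitated Vehicle Routing Problem (CVRP) consists of a complete directed graph on $V=\{1,\dots,n\}$, arc costs $c_{ij}$ and a capacity $Q$. Node 1 is the depot and $C=V\setminus\{1\}$ is the set of customers. The customers must be partitioned, at minimum cost, into routes through the depot with at most $Q$ customers each. We assume $Q\ge3$. An instance is *metric* if its costs are nonnegative and satisfy the triangle inequality. They need not be symmetric.

Many papers compare linear programming relaxations of this problem. Gouveia (1995) projected the single-commodity flow model (SCF) of Gavish and Graves (1978) onto the arc variables. Godinho, Gouveia, Magnanti, Pesneau and Pires (2007) studied a modification (MPQ) of the time-dependent model of Picard and Queyranne (1978). They proved that it dominates SCF, derived inequalities from it, and asked how large the improvement is. Their answer is computational. Letchford and Salazar-González (2006, 2015, 2019) give further dominance results and experiments for flow and set partitioning models, and Yarkony et al. (2026) recover layered graph bounds from aggregated networks.

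Worst-case comparisons between relaxations were made for the travelling salesman problem by Goemans (1995). For symmetric vehicle routing, Blauth, Traub and Vygen (2023) discuss the ratio between the integer optimum and cut-based relaxations. The closest earlier tool for our question is the tour partitioning argument of Haimovich and Rinnooy Kan (1985), which bounds the ratio between MPQ and SCF by 2 on metric instances (see Proposition 4.1). We know of no better published upper bound, and of no published worst-case construction.

In this paper we show that the worst-case ratio on metric instances tends to $\rho\approx1.8654$ as $Q$ grows. We also show that the inequalities of Godinho et al. can fail to recover any fixed fraction of the difference between the two bounds.

Section 2 recalls the models and states the main result. Section 3 constructs the instances and Section 4 gives the asymptotically matching upper bound. Section 5 treats the inequalities for arc sets, and Section 6 reports numerical values. The longer proofs are in the Appendix.

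## 2. The Single-Commodity and the Modified Picard and Queyranne Formulations

We write $v(P)$ for the optimal value of a model $P$ and $P_L$ for its linear programming relaxation. For a vector $x$ on the arcs, $x(S,T)=\sum_{i\in S,j\in T}x_{ij}$. A label such as (G5.6a) refers to inequality (5.6a) of Godinho et al. (2007).

The relaxation $\mathrm{SCF}_L$ minimizes $cx$ over $x\ge0$ and $f$ subject to

$$
\begin{aligned}
&x(V,j)=x(j,V)=1,\qquad f(V,j)-f(j,V)=1 && j\in C,\\
&x_{1j}\le f_{1j}\le Qx_{1j},\qquad f_{j1}=0 && j\in C,\\
&x_{ij}\le f_{ij}\le (Q-1)x_{ij} && i,j\in C,\ i\ne j.
\end{aligned}
$$

We let $(x^\circ,f^\circ)$ denote the solution in which every customer has its own route.

A *walk* is a nonempty finite sequence $W=(v_1,\dots,v_r)$ of customers in which consecutive entries differ. Its cost $c(W)$ is the cost of travelling along $1,v_1,\dots,v_r,1$. For customer prices $\pi$, let $\pi(W)=\sum_t\pi_{v_t}$. Following Christofides, Mingozzi and Toth (1981), we call a walk with at most $Q$ entries a *q-route*.

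The model MPQ sends flow through an acyclic layered graph whose source-to-destination paths are exactly the q-routes. Thus $\mathrm{MPQ}_L$ seeks a cheapest nonnegative combination of q-routes in which the visits to each customer have total weight 1. By duality,

$$v(\mathrm{MPQ}_L)=\max\Big\{\sum_{j\in C}\pi_j:\ \pi(W)\le c(W)\text{ for every q-route }W\Big\}.\tag{2.1}$$

The prices are unrestricted in sign.

Let $\rho_Q$ be the supremum of $v(\mathrm{MPQ}_L)/v(\mathrm{SCF}_L)$ over metric instances with capacity $Q$ and $v(\mathrm{SCF}_L)>0$. Let $\beta\approx0.76804$ be the unique root of $2(1-\beta)e^\beta=1$ in $(0,1)$, and put

$$\rho=\frac1{2\beta-1}=\frac1{1-e^{-\beta}},\qquad \lambda=\frac{Q-1}{Q-2},\qquad \Lambda_k=Q(2\lambda^k-1).$$

**Theorem 2.1.** *We have*

$$\max_{1\le k\le Q-1}\ \frac{\Lambda_k}{\Lambda_k-2k}\ \le\ \rho_Q\ \le\ \rho\,\frac{Q+2}{Q-5},$$

*where the lower bound holds for $Q\ge3$ and the upper bound for $Q\ge6$. In particular, $\rho_Q=\rho+O(1/Q)$.*

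The two bounds follow from Propositions 3.1 and 4.2. For the last assertion take $k=\lfloor\beta Q\rfloor$. Then $\lambda^k=e^\beta+O(1/Q)$, so

$$\frac{2k}{\Lambda_k}=\frac{2\beta}{2e^\beta-1}+O(1/Q)=1-\frac1\rho+O(1/Q).$$

## 3. Instances with a Large Ratio between the Two Bounds

### 3.1 The Construction

In $\mathrm{SCF}_L$, a stream of almost full vehicles can serve customers and remain almost full, provided that a small part of the stream returns to the depot empty at each step. Likewise, a stream of almost empty vehicles can keep serving customers if a few full vehicles join it at each step. We place the two kinds of stream in series, so that the same fractional vehicles profit from both.

Fix $1\le k\le Q-1$ and let $H=Q+2k$. Define

$$\mu_1=\lambda^k,\qquad \mu_s=\lambda^{k+2-s}\quad(2\le s\le k+1),\qquad \mu_s=1\quad(k+2\le s\le k+Q-1),$$

and $\mu_{H+1-s}=\mu_s$ for $1\le s\le k+1$. Since $\lambda+\dots+\lambda^k=(Q-1)(\lambda^k-1)$, we have $\sum_s\mu_s=\Lambda_k$. Also,

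$$\mu_1=\mu_2,\qquad (Q-1)(\mu_s-\mu_{s+1})=\mu_s\quad(2\le s\le k+1).\tag{3.1}$$

Let $M$ be a positive multiple of $Q(Q-2)^k$. The customers form layers $L_1,\dots,L_H$ with $|L_s|=M\mu_s$. An auxiliary graph $D$ contains:

i) all arcs from $L_s$ to $L_{s+1}$, with length $Q$ if $s=k+1$ and length 0 otherwise;

ii) all arcs from node 1 to $L_1$ and from $L_H$ to node 1, with length 0;

iii) for $1\le s\le k+1$, all arcs from $L_s$ to node 1 and from node 1 to $L_{H+1-s}$, with length $s$.

Let $c_{ij}$ be the shortest path distance from $i$ to $j$ in $D$. These costs are integer and metric.

**Proposition 3.1.** *On this instance, $v(\mathrm{MPQ}_L)=v(\mathrm{CVRP})=M\Lambda_k$ and $v(\mathrm{SCF}_L)\le M(\Lambda_k-2k)$.*

**Proof:** Every circuit of $D$ passes through the depot. If it runs from $L_1$ to $L_H$, its length is $Q$. Otherwise its length equals its number of customers. A q-route with $r$ entries expands into circuits of $D$ that make at least $r$ customer visits, so it costs at least $\min(Q,r)=r$. Hence $\pi\equiv1$ is feasible in (2.1), and $v(\mathrm{MPQ}_L)\ge M\Lambda_k$.

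Next we construct an integer solution. For each $s\le k+1$, use $M(\mu_s-\mu_{s+1})$ routes that take one customer from each of $L_1,\dots,L_s$. Use the same number through $L_{H+1-s},\dots,L_H$. Each of these routes costs at most $s$, and exactly $M$ customers remain in every layer. For each of the $H$ cyclic intervals of $Q$ layers, use $M/Q$ routes that take one customer from each layer of the interval, in increasing order of layer index. Each costs at most $Q$. All customers are now served, and no route costs more than its number of customers. Thus $v(\mathrm{MPQ}_L)\le v(\mathrm{CVRP})\le M\Lambda_k$.

Finally, define $x$ by spreading the following totals uniformly over the arcs concerned:

$$
\begin{aligned}
&x(1,L_1)=x(L_H,1)=M\mu_1,\\
&x(L_s,L_{s+1})=M\min(\mu_s,\mu_{s+1}) && 1\le s<H,\\
&x(L_s,1)=x(1,L_{H+1-s})=M(\mu_s-\mu_{s+1}) && 1\le s\le k+1.
\end{aligned}
$$

All other variables are zero, and the degree equations hold. Put $f=Qx$ on arcs leaving the depot and $f=0$ on arcs entering it. On arcs from $L_s$ to $L_{s+1}$, put

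$$f=\begin{cases}(Q-1)\,x & s\le k+1,\\ (Q+k-s)\,x & k+1\le s\le k+Q-1,\\ x & s\ge k+Q-1.\end{cases}$$

The linking constraints hold. The net inflow of $f$ into a layer, divided by $M$, is:

- $Q\mu_1-(Q-1)\mu_2$ for $L_1$, and $\mu_2$ for $L_H$;
- $(Q-1)(\mu_s-\mu_{s+1})$ for both $L_s$ and $L_{H+1-s}$, when $2\le s\le k+1$;
- 1 for each of the $Q-2$ middle layers.

By (3.1) and uniformity, every customer absorbs one unit. The cost satisfies

$$\frac{cx}{M}\le Q+2\sum_{s=1}^{k+1}s(\mu_s-\mu_{s+1})=Q+2\sum_{s=1}^{k+1}\mu_s-2(k+1)=\Lambda_k-2k.\qquad\square$$

### 3.2 Adding the Inequalities for Single Arcs

Let SCFA be SCF augmented with the generalized subtour elimination constraints

$$x(V\setminus S,S)\ge\lceil |S|/Q\rceil\qquad S\subseteq C,\tag{3.2}$$

and with the single-arc inequalities of Godinho et al. These are (G5.1a), (G5.2a), (G5.3a) and (G5.8a), their lower bounding counterparts, and (G6.4). In particular, SCFA contains the model SCF+ of their experiments. Each single-arc inequality has one of the forms

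$$f_{ij}\le(Q-1-\ell)x_{ij}+\ell x_{1i}+Z,\qquad f_{ij}\ge(\ell+1)x_{ij}-\ell x_{j1}-Z,\qquad x_{ij}\le x_{1i}+Z,\tag{3.3}$$

where $i,j\in C$, $\ell\ge1$, and $Z$ is a nonnegative combination of $x$ variables.

**Proposition 3.2.** *Let $0<\varepsilon<1$, and let $(x,f)$ be feasible for $\mathrm{SCF}_L$ with $x_{ij}\le\varepsilon^2/4$ for all $i,j\in C$. Put $x'=(1-\varepsilon)x+\varepsilon x^\circ$. If $(x',f')$ is feasible for $\mathrm{SCF}_L$, then it is feasible for $\mathrm{SCFA}_L$.*

**Proof:** We have $x'_{ij}\le\varepsilon\le\min(x'_{1i},x'_{j1})$. Together with $x'_{ij}\le f'_{ij}\le(Q-1)x'_{ij}$, this gives (3.3).

Summing flow conservation over $S$ gives $x(V\setminus S,S)\ge|S|/Q$. Therefore

$$x'(V\setminus S,S)\ge |S|/Q+\varepsilon|S|(1-1/Q),$$

which implies (3.2) when $|S|\ge2/\varepsilon$. When $2\le|S|<2/\varepsilon$, we have $x'(S,S)\le1$, so $x'(V\setminus S,S)\ge|S|-1\ge\lceil|S|/Q\rceil$. For a single customer, (3.2) follows from the degree equation. $\square$

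**Corollary 3.3.** *The bounds of Theorem 2.1 also hold with SCFA in place of SCF.*

**Proof:** The solution in Proposition 3.1 has $x_{ij}\le1/M$ between customers, and $cx^\circ\le QM\Lambda_k$. Take $M\ge4/\varepsilon^2$ and $f'=(1-\varepsilon)f+\varepsilon f^\circ$. Then $v(\mathrm{SCFA}_L)\le M(\Lambda_k-2k+\varepsilon Q\Lambda_k)$, and we let $\varepsilon\to0$. The upper bound carries over because $v(\mathrm{SCFA}_L)\ge v(\mathrm{SCF}_L)$. $\square$

## 4. Bounding the Relaxation of MPQ by the Relaxation of SCF

The first result is the fractional form of the radial bound and of tour partitioning (Haimovich and Rinnooy Kan (1985)).

**Proposition 4.1.** *On every metric instance, $cx^\circ\le Q\,v(\mathrm{SCF}_L)$ and $v(\mathrm{MPQ}_L)\le2\,v(\mathrm{SCF}_L)$.*

The second shows that the instances of Section 3 are asymptotically the worst possible.

**Proposition 4.2.** *Let $k\ge1$ be an integer, let $\gamma=1-\big(\frac{Q+1}{Q+2}\big)^k$, and suppose that*

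$$2k\le Q-1+(Q-2)\gamma.\tag{4.1}$$

*Then $v(\mathrm{SCF}_L)\ge\gamma\,v(\mathrm{MPQ}_L)$ on every metric instance. For $Q\ge6$, one can choose $k$ so that $\gamma\ge\frac{Q-5}{\rho(Q+2)}$.*

Both are proved in the Appendix. The proof of Proposition 4.2 has three steps.

i) We decompose a solution of $\mathrm{SCF}_L$ into walks that may be much longer than $Q$. Each walk has a head, which follows the load forwards from the depot, and a tail, which follows the unused capacity backwards from the depot.

ii) We bound the cost of a long walk below by the total price, in (2.1), of a well-chosen subsequence with at most $Q$ entries. We cannot simply keep the $Q$ highest prices, because MPQ forbids consecutive visits to the same customer.

iii) We show that these subsequences retain a fraction $\gamma$ of the total price. Heads and tails stop with probability at least $1/Q$ at each step, so every long walk is accompanied by many shorter ones. A potential function measures this effect at both ends at once.

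## 5. The Inequalities for Arc Sets

For an ordered partition $\Pi=(S_0,S_1,\dots)$ of $V$, an arc from $S_p$ to $S_q$ *jumps* if $q\ge p+2$. Put

$$\operatorname{jump}(\Pi)=\sum_{q\ge p+2}(q-p-1)\,x(S_p,S_q).$$

For $\Pi=(S_0,\dots,S_{\ell+1})$ with $S_0=\{1\}$ and $1\le\ell\le Q-2$, inequalities (G5.6a) and (G5.7a) have the form

$$f(S_{\ell+1},S)\le(Q-1-\ell)\,x(S_{\ell+1},S)+\operatorname{jump}(\Pi)\qquad S\subseteq C\setminus S_{\ell+1},\tag{5.1}$$

$$\sum_{t=2}^{\ell+1}f(S_t,S)\le\sum_{t=2}^{\ell+1}(Q-t)\,x(S_t,S)+\operatorname{jump}(\Pi)\qquad S\subseteq S_1.\tag{5.2}$$

We take the lower bounding versions to be their *mirror images*, obtained by replacing $x_{ij}$ with $x_{ji}$ and $f_{ij}$ with $Qx_{ji}-f_{ji}$.

Now let $A,B\subseteq C$ be disjoint and let $2\le p<Q$. Consider partitions $(S_0,\dots,S_p)$ and $(S'_0,\dots,S'_{Q-p+1})$ with $S_0=S'_{Q-p+1}=\{1\}$, $S_p=A$ and $S'_0=B$. Let CDJ be the set of arcs that jump in at least one of them. The conditional double-jump inequality (G6.4′) is

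$$x(A,B)\le x(\mathrm{CDJ}).\tag{5.3}$$

### 5.1 The Inequalities without Side Conditions

Godinho et al. leave open whether $\mathrm{MPQ}_L$ implies all inequalities (5.1) and their mirror images, and whether it implies all inequalities (5.3).

**Proposition 5.1.** *For $Q=6$, each of these three families has a member violated by a feasible CVRP solution. Hence none of them is implied by $\mathrm{MPQ}_L$ in general.*

**Proof:** Take the routes $(1,a_1,b_1,a_2,b_2,a_3,b_3,1)$ and $(1,d_1,d_2,1)$. Let $A=\{a_1,a_2,a_3\}$ and $B=\{b_1,b_2,b_3\}$. In the partition $(\{1\},\{d_1\},\{d_2\},B,A)$, the only used arc that jumps is $(1,a_1)$. With $\ell=3$ and $S=\{b_1,b_2\}$, inequality (5.1) reads $5+3\le2\cdot2+3$, which is false.

In the partition $(B,A,\{d_1,d_2\},\{1\})$, the only used arc that jumps is $(b_3,1)$. With $p=4$, inequality (5.3) therefore reads $3\le2$. Reversing both routes gives a violated mirror image of (5.1). $\square$

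The reversed routes also violate an inequality (5.3) with $p=3$. Thus the case $p\le3$ in Proposition 6.1 of Godinho et al. also needs a side condition.

### 5.2 The Inequalities with Side Conditions on Symmetric Instances

The derivations of Godinho et al. use the conditions

$$S\subseteq S_1\cup S_2\ \text{ in (5.1)},\qquad B\subseteq S_1\cup S_2\ \text{ and }\ A\subseteq S'_{Q-p-1}\cup S'_{Q-p}\ \text{ in (5.3)}.\tag{5.4}$$

Let SCFS be SCF augmented with (5.1)–(5.3) under these conditions, and with the mirror images of the flow inequalities among them.

**Proposition 5.2.** *On every symmetric metric instance with $Q\ge6$,*

$$v(\mathrm{SCFS}_L)\le\frac{Q+2}{Q-2}\,v(\mathrm{SCF}_L).$$

**Proof:** We first show that a solution of $\mathrm{SCF}_L$ satisfies all the added inequalities if

$$x_{ij}=x_{ji}\quad\text{and}\quad 3x_{ij}\le f_{ij}\le(Q-3)x_{ij}\qquad i,j\in C.\tag{5.5}$$

In (5.1), condition (5.4) gives $\operatorname{jump}(\Pi)\ge(\ell-2)\,x(S,S_{\ell+1})$. The right-hand side is thus at least $(Q-3)\,x(S_{\ell+1},S)$. In (5.2), we have $\operatorname{jump}(\Pi)\ge\sum_t(t-2)\,x(S,S_t)$, so the right-hand side is at least $(Q-2)\sum_tx(S_t,S)$. The mirror images follow because (5.5) is its own mirror image. In (5.3), either $p\ge4$ or $Q-p\ge3$. In both cases (5.4) puts every arc from $B$ to $A$ in CDJ, and $x(B,A)=x(A,B)$.

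Now let $(x,f)$ be feasible for $\mathrm{SCF}_L$. For $S\subseteq C$ and $\bar S=C\setminus S$, flow conservation and the linking constraints give the multistar inequality

$$Q\,x(V\setminus S,S)-x(\bar S,S)-x(S,\bar S)\ge|S|.$$

By the degree equations, the left-hand side is unchanged when all arcs are reversed. Hence $\bar x_{ij}=(x_{ij}+x_{ji})/2$ satisfies

$$Q\bar x(1,S)+(Q-2)\bar x(\bar S,S)\ge|S|.$$

Put $\varepsilon=4/((Q-1)(Q-2))$ and $x'=(1-\varepsilon)\bar x+\varepsilon x^\circ$. Then

$$Qx'(1,S)+(Q-6)x'(\bar S,S)\ge\Big((1-\varepsilon)\frac{Q-6}{Q-2}+\varepsilon Q\Big)|S|\ge\Big(\frac{Q-6}{Q-2}+\varepsilon(Q-1)\Big)|S|=|S|.$$

Give each arc $(1,j)$ capacity $(Q-1)x'_{1j}$, and each arc between customers capacity $(Q-6)x'_{ij}$. By the last inequality and the max-flow min-cut theorem, some flow $h$ from the depot delivers $1-x'_{1j}$ to every customer $j$.

Put $f'_{1j}=x'_{1j}+h_{1j}$ and $f'_{j1}=0$, and put $f'_{ij}=3x'_{ij}+h_{ij}$ between customers. The terms $3x'_{ij}$ cancel in the conservation equations because $x'$ is symmetric. Thus $(x',f')$ is feasible for $\mathrm{SCF}_L$ and satisfies (5.5). Since $c\bar x=cx$, Proposition 4.1 gives

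$$cx'\le\big(1+\varepsilon(Q-1)\big)\,cx=\frac{Q+2}{Q-2}\,cx.\qquad\square$$

The model MPQ is not subject to the same limitation.

**Corollary 5.3.** *As $Q\to\infty$ through odd values, there are symmetric metric instances on which $v(\mathrm{MPQ}_L)$ is at least $e/(e-1)-o(1)$ times the linear programming bound given by all the constraints of SCFA and SCFS together.*

**Proof:** Let $Q=2m+1\ge7$ and $q=1-1/m$. Put $X_1=1$ and $X_s=q^{s-2}$ for $2\le s\le m+1$. For a large multiple $M$ of $m^m$, take $L_0=\{1\}$ and layers of sizes

$$|L_s|=M(X_s+X_{s+1})\quad(1\le s\le m),\qquad |L_{m+1}|=M(Q-2)X_{m+1}.$$

Join consecutive layers completely, by edges of length 1 at the depot and length 2 elsewhere. Join the nodes of $L_{m+1}$ to one another by edges of length 0. The costs are shortest path distances.

A trip from the depot back to the depot costs at least $2Q$ if it reaches $L_{m+1}$. Otherwise it costs twice its number of customer visits. So $\pi\equiv2$ is feasible in (2.1).

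Spread $x$ uniformly, with total $MX_s$ in each direction between $L_{s-1}$ and $L_s$, and total $M(Q-3)X_{m+1}$ inside $L_{m+1}$. Put $f=Qx$ out of the depot, $f=0$ into it, $f=(Q-1)x$ from $L_s$ to $L_{s+1}$ for $s\ge1$, and $f=x$ elsewhere. Flow conservation holds at $L_1$ and $L_{m+1}$ by direct substitution, and at the other layers because $(Q-2)(1-q)=1+q$.

There are therefore $f(1,C)=QM$ customers, and $v(\mathrm{MPQ}_L)\ge2QM$. On the other hand, $cx\le2M\big(Q-(Q-1)q^m\big)$, and $q^m\to1/e$. Apply the construction of Proposition 5.2 to this solution. For fixed $Q$ we have $x_{ij}=O(1/M)$ between customers, so Proposition 3.2 also applies when $M$ is large. $\square$

## 6. Numerical Values

Table 6.1 evaluates the lower bound of Theorem 2.1, rounded down.

| $Q$ | 3 | 4 | 5 | 10 | 20 | 50 | 100 | limit |
|---|---|---|---|---|---|---|---|---|
| $k$ | 1 | 2 | 3 | 7 | 14 | 37 | 76 | |
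| Ratio | 1.285 | 1.400 | 1.472 | 1.647 | 1.751 | 1.818 | 1.841 | 1.865 |

Table 6.1 – Lower bounds on $\rho_Q$ from the instances of Section 3.

For $Q=5$, the average gaps that Godinho et al. report for SCF and MPQ differ by less than 5 percent of the optimum, and SCF+ recovers about 60 percent of that difference. On our instances with $Q=5$, MPQ has no gap. The gap of SCF exceeds 32 percent, and so does that of SCF+ when $M$ is large.

We have not determined $\rho_Q$ exactly for a fixed $Q$, and the upper bound in Theorem 2.1 is below 2 only when $Q$ exceeds about 100. Also, the fractional solutions of Section 3 violate some inequalities of SCFS. For the model that combines SCFA and SCFS, we therefore know only that the upper limit of the worst-case ratio on metric instances lies between $e/(e-1)$ and $\rho$.

## Appendix

Here we prove Propositions 4.1 and 4.2. Throughout, the instance is metric and $(x,f)$ is optimal for $\mathrm{SCF}_L$.

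A *split walk* is a walk $W$ with a *head* $P$ and a *tail* $T$, of one of two kinds. In the first kind, one entry of $W$ is designated as the *turning point*, $P$ is the prefix ending there, and $T$ is the suffix starting there. In the second kind, $P$ is empty and $T=W$. Sums over prefixes and suffixes below range over the nonempty ones.

The first lemma uses the unused capacity $Qx-f$ as a second flow, as in the two-commodity model of Baldacci, Hadjiconstantinou and Mingozzi (2004).

**Lemma 1.** *There is a countable family of split walks, each with a weight $y\ge0$ and numbers $\phi,\psi\ge0$ with $\phi+\psi\le1$, such that:*

*a) each arc $(i,j)$, including the depot arcs, is traversed with total weight $Qx_{ij}$;*

*b) each customer is the turning point with total weight 1;*

*c) for every nonnegative function $\Phi$ on sequences of customers,*

$$\sum y\,\phi\,\Phi(P)=\frac1{Q+1}\sum y\sum_{P'\text{ prefix of }P}\Phi(P'),\qquad \sum y\,\psi\,\Phi(T)=\frac1{Q+1}\sum y\sum_{T'\text{ suffix of }T}\Phi(T').$$

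*Here and below, unindexed sums range over the family.*

**Proof:** Let $g=Qx-f\ge0$, $a_j=f(V,j)$ and $b_j=g(j,V)$. The equations of SCF give

$$a_j=1+f(j,V),\qquad b_j=1+g(V,j),\qquad a_j+b_j=Q+1.$$

In particular, $1\le a_j,b_j\le Q$.

In the *forward process*, mass $f_{1j}$ starts at each customer $j$. Mass at $i$ stops with probability $1/a_i$ and moves to $j$ with probability $f_{ij}/a_i$. Every stopping probability is at least $1/Q$. Hence the total masses $m_j$ visiting the customers are finite and form the unique solution of

$$m_j=f_{1j}+\sum_{i\in C}m_if_{ij}/a_i\qquad j\in C.$$

This solution is $m=a$. So mass $f_{ij}$ traverses $(i,j)$, and mass 1 stops at each customer. Let $p(P)$ be the mass that follows the walk $P$ and then stops.

In the *backward process*, mass $g_{j1}$ starts at each customer $j$. Mass at $j$ stops with probability $1/b_j$ and moves back to $i\in V$ with probability $g_{ij}/b_j$. It leaves the process if $i=1$. By the same argument, mass $b_j$ visits $j$, mass $g_{ij}$ traverses $(i,j)$, and mass 1 stops at each customer. Let $r(T)$ be the mass that follows $T$ in reverse and stops at its first entry.

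For each customer $j$, join every $P$ ending at $j$ to every $T$ starting at $j$, identifying these two entries. Give the result the values

$$y=p(P)\,r(T),\qquad \phi=\frac{a_j}{Q+1},\qquad \psi=\frac{b_j}{Q+1}.$$

Also include each backward trajectory that reaches the depot, read forwards, with its mass as weight, an empty head, and $\phi=\psi=0$. Properties a) and b) follow, since $f+g=Qx$.

Let $P'$ end at $j$. The members with head exactly $P'$ have total weight $p(P')$. Those whose head begins with $P'$ have total weight $a_j\,p(P')$, since a fraction $1/a_j$ of that mass stops at the end of $P'$. Thus $\Phi(P')$ has the same coefficient on both sides of the first identity in c). The second follows in the same way, with $b_j$ and $r$. $\square$

By a), $\sum y\,c(W)=Q\,cx$, and each customer is visited with total weight $Q$. In particular, $\sum y|W|$ is finite, which justifies the rearrangements of sums below.

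**Proof of Proposition 4.1:** A walk with turning point $j$ costs at least $c_{1j}+c_{j1}$. By b), $cx^\circ\le Q\,cx$.

Choose a residue modulo $Q$ uniformly at random, and cut each walk after every position with that residue. The pieces are q-routes. With weights $y/Q$, they form a solution of $\mathrm{MPQ}_L$. Each arc between customers is cut with probability $1/Q$, so the expected cost is at most

$$cx+\frac1Q\sum_{i,j\in C}x_{ij}(c_{i1}+c_{1j})\le cx+\frac{cx^\circ}{Q}\le2\,cx.\qquad\square$$

Now let $\pi$ be feasible in (2.1) and *generic*, meaning that the sums $\pi_i+\pi_j$, for $i\le j$, are all distinct. Given a walk $W$ and a threshold $\theta$, call an entry *high* if its price exceeds $\theta$. A *link* is a pair of high entries with no high entry between them. We assign it a value as follows.

- If its ends are different customers, its value is 1.
- If both ends are the same customer $v$, there is at least one entry between them. The *separator* is the first entry $w$ of highest price among these. The value is 2 if $\pi_v+\pi_w>2\theta$, and 0 otherwise.

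Let $n_\theta(W)$ be the total value of the links, with $n_\theta=0$ for the empty sequence. Put $N_\theta(W)=n_\theta(W)+1$ if $W$ has a high entry, and $N_\theta(W)=0$ otherwise.

**Lemma 2.** *Every walk $W$ satisfies*

$$\pi(W)\le\int_0^\infty N_\theta(W)\,d\theta\qquad\text{and}\qquad c(W)\ge\int_0^\infty\min\big(Q-1,N_\theta(W)\big)\,d\theta.$$

**Proof:** Let $J_\theta$ be the subsequence consisting of the first high entry, the right end of each link of value 1, and the separator and right end of each link of value 2. It has $N_\theta(W)$ entries. By induction along $W$, the last entry of $J_\theta$ at or before a high entry is a visit to the same customer as that high entry. Hence $J_\theta$ is a walk or is empty.

As $\theta$ decreases from $+\infty$ to $-\infty$, $J_\theta$ passes from the empty sequence to $W$. It changes only when $\theta$ drops below a number $\theta^*=(\pi_i+\pi_j)/2$. We claim that each change adds disjoint *blocks* of one or two entries, each of average price $\theta^*$, and that adding these blocks one at a time always leaves a walk. By genericity there are two cases.

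i) $\theta^*=(\pi_v+\pi_w)/2$ with $\pi_v>\pi_w$. The high entries do not change. The links with ends $v$ and separator $w$ change value from 0 to 2. Each inserts a block $(w,v)$ directly after a visit to $v$ in the subsequence, as required.

ii) $\theta^*=\pi_u$. The visits to $u$ become high. Consider a maximal stretch of previously non-high entries that contains $u$. The customer $u$ has the highest price in this stretch, so just below $\theta^*$ the links between its visits there have value 0.

If the stretch lies between two visits to the same customer, their link already had value 2, with the first visit to $u$ as separator. The subsequence does not change there. Otherwise the only change is that the first visit to $u$ in the stretch is added. Its neighbours in the subsequence, where they exist, have prices above $\theta^*$, whichever other blocks have been added. This proves the claim.

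The blocks partition $W$. Define the *level* of an entry as the average price of its block. The levels sum to $\pi(W)$, and $N_\theta(W)$ is the number of levels above $\theta$. The first integral is the sum of the positive levels, which proves the first inequality.

For the second, add the blocks of positive level in order, until there are at least $Q-1$ entries or no such block remains. If nothing is added, the integral is zero. Otherwise we obtain a q-route $J$. Its price is at least the sum of the $Q-1$ largest positive levels, or of all of them if there are fewer. That sum is the second integral. The triangle inequality and (2.1) give $c(W)\ge c(J)\ge\pi(J)$. $\square$

**Lemma 3.** *Let $k$ and $\gamma$ be as in Proposition 4.2, with (4.1) satisfied. For every $\theta$,*

$$\sum y\,\min\big(Q-1,N_\theta(W)\big)\ \ge\ \gamma\sum y\,N_\theta(W).$$

**Proof:** Put $\eta=1/(Q+1)$, so that $(1-\gamma)(1+\eta)^k=1$. For integers $r\ge0$, define

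$$E(r)=\frac{1-\gamma}{\eta}\Big((1+\eta)^{\min(r,k)}-1\Big),\qquad \alpha(r)=\min(r,k)-E(r).$$

The function $E$ is nondecreasing, with $E(0)=0$ and maximum $E(k)=\gamma/\eta$. Substitution, separately for $r<k$ and $r\ge k$, gives

$$\alpha(r+1)-\alpha(r)+\eta E(r)=\gamma.\tag{A.1}$$

Hence $\alpha$ is nondecreasing and $\alpha(r)\le\min(r,\alpha(k))$. By (4.1),

$$K:=k+\alpha(k)=2k-\gamma(Q+1)\le Q-1-3\gamma.$$

Consider one split walk, and write $N=N_\theta(W)$, $s=n_\theta(P)$ and $t=n_\theta(T)$. The links of $P$ and of $T$ are distinct links of $W$, with the same values. At most one link of $W$ lies in neither. Therefore $s+t\le N\le s+t+3$. Treating the cases $N\le Q-1$ and $N>Q-1$ separately, we obtain

$$\min(Q-1,N)-\gamma N\ge\min(K,s+t)-\gamma(s+t).$$

Moreover,

$$\min(K,s+t)\ge\min(s,k)+\alpha(t)=\alpha(s)+\alpha(t)+E(s),$$

and the same holds with $s$ and $t$ exchanged. Since $E\ge0$ and $\phi+\psi\le1$, it follows that

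$$\min(Q-1,N)-\gamma N\ \ge\ \big[\alpha(s)-\gamma s+\phi E(s)\big]+\big[\alpha(t)-\gamma t+\psi E(t)\big].\tag{A.2}$$

Apply Lemma 1c) with $\Phi(\cdot)=E(n_\theta(\cdot))$. The weighted sum of the first bracket becomes

$$\sum y\Big[\alpha(s)-\gamma s+\eta\sum_{P'\text{ prefix of }P}E\big(n_\theta(P')\big)\Big].\tag{A.3}$$

Read the links of $P$ from left to right, keeping a running total of their values. If a link raises the total from $r$ to $r+1$, the prefix ending at its right end contributes $E(r+1)\ge E(r)$ to the inner sum. If it raises the total from $r$ to $r+2$, the prefixes ending at its separator and at its right end contribute $E(r)+E(r+2)\ge E(r)+E(r+1)$. Different links use different prefixes, so the inner sum is at least $\sum_{r<s}E(r)$.

Summing (A.1) over $r<s$ gives $\alpha(s)+\eta\sum_{r<s}E(r)=\gamma s$. Hence every term of (A.3) is nonnegative. Link values are unchanged by reversal, so the same argument applied to suffixes handles the second bracket of (A.2). $\square$

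**Proof of Proposition 4.2:** For generic feasible $\pi$, the three lemmas give

$$
\begin{aligned}
Q\,cx=\sum y\,c(W)&\ge\int_0^\infty\sum y\,\min\big(Q-1,N_\theta(W)\big)\,d\theta\\
&\ge\gamma\int_0^\infty\sum y\,N_\theta(W)\,d\theta\ \ge\ \gamma\sum y\,\pi(W)=\gamma\,Q\sum_{j\in C}\pi_j.
\end{aligned}
$$

Lowering prices preserves feasibility in (2.1). An optimal price vector is therefore a limit of generic feasible ones, and $v(\mathrm{SCF}_L)\ge\gamma\,v(\mathrm{MPQ}_L)$.

It remains to choose $k$ for $Q\ge6$. Put $\gamma^*=1/\rho=2\beta-1=1-e^{-\beta}$, and take

$$k=\lfloor\beta(Q+2)\rfloor-4=\beta(Q+2)-d,\qquad 4\le d<5.$$

Then $k\ge1$. By the concavity of $1-e^{-z}$ on $[0,\beta]$,

$$\gamma\ge1-e^{-k/(Q+2)}\ge\gamma^*\Big(1-\frac{d}{\beta(Q+2)}\Big).$$

Since $d/\beta<7$, this gives $\gamma\ge\gamma^*(Q-5)/(Q+2)$. Since $\gamma^*/\beta<0.7$, it also gives $(Q-2)\gamma\ge(Q-2)\gamma^*-0.7d$. Finally, $2k=(1+\gamma^*)(Q+2)-2d$ and $\gamma^*<0.54$, so

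$$Q-1+(Q-2)\gamma-2k\ \ge\ 1.3d-3-4\gamma^*\ >\ 0.$$

Thus (4.1) holds. $\square$
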